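# Adaptive estimation when the anisotropy varies from point to point: the price in integrated risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klutchnikoff showed that not knowing the anisotropy of a signal with known effective smoothness $\gamma$ has a price $\ln\ln(1/\varepsilon)$ at a fixed point. We let the anisotropy change from point to point, with no regularity, and study the $L_2$ risk in Gaussian white noise.

If the signal is approximated at rate $N^{-\gamma}$ in $L_p$, $p>2$, by piecewise polynomials on arbitrary meshes of $N$ simplices, the minimax rate is $\varepsilon^{2\gamma/(2\gamma+1)}$, with no logarithm, in every dimension $d\ge2$.

Suppose instead that the signal is bounded and that, for each dyadic volume $v$, every point lies in a dyadic box of volume $v$ on which the signal is within $Lv^\gamma$ of a polynomial. The same rate then holds for $d=2,3$. For odd $d\ge5$ it holds when $\gamma<1/(d-3)$ and fails when $\gamma>1/(d-3)$, where the price is $(\ln 1/\varepsilon)^{(d-3-1/\gamma)/2+o(1)}$. For even $d\ge4$ our bounds match only when $\gamma<1/(d-2)$. One estimator, which is not computationally efficient, attains all the upper bounds.

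## 1 Introduction

### 1.1 Statistical model

Let $d\ge2$ and $\Omega=[0,1)^d$. We observe
$$X_\varepsilon(du)=f(u)\,du+\varepsilon W(du),\qquad u\in\Omega,$$
where $W$ is a standard Gaussian white noise. The risk of an estimator on a class $\mathcal F$ is
$$\mathcal R_\varepsilon(\tilde f,\mathcal F)=\sup_{f\in\mathcal F}\big(\mathbf E_f\|\tilde f-f\|_2^2\big)^{1/2}.$$
We write rates in the form
$$\eta_\varepsilon(\gamma,\Pi)=\big(\varepsilon\sqrt{\Pi}\big)^{2\gamma/(2\gamma+1)}$$
and call $\Pi$ the *price*.

### 1.2 Our goal

The effective smoothness $\gamma$ of a vector $\beta$ of Hölder exponents is given by $1/\gamma=\sum_i1/\beta_i$. It fixes the volume of the best smoothing window and leaves its shape free. Klutchnikoff [13] asked on how large a space the accuracy attached to $\gamma$ can be guaranteed. For estimation at a point, he proved that the union of the Hölder spaces with the same $\gamma$ has price $\ln\ln(1/\varepsilon)$.

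Each function in that union has one window shape for the whole domain. In an image or a flow, the right shape depends on the location. A selection problem then has to be solved in every part of the domain, and one might expect to pay for each of them. Our aim is to find out whether one does.

Fix an integer $b\ge0$. All polynomials have total degree at most $b$, all functions are measurable, and $|E|$ is Lebesgue measure. We consider three classes.

**Hölder fields.** The class $\Sigma_{\rm loc}(\gamma,L)$ consists of the functions $|f|\le L$ with the following property. Every $x$ has a polynomial $P_x$ and positive exponents with $\sum_i1/\beta_i(x)=1/\gamma$ such that
$$|f(y)-P_x(y)|\le L\sum_i|y_i-x_i|^{\beta_i(x)},\qquad y\in\Omega .$$
Nothing is assumed about the map $x\mapsto\beta(x)$.

**Local windows.** A dyadic box is a product of half-open dyadic intervals. The class $\mathcal W(\gamma,L)$ consists of the functions $|f|\le L$ such that, for every $x$ and every integer $k\ge0$, some dyadic box $R\ni x$ of volume $2^{-k}$ and some polynomial $P$ satisfy
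$$\sup_R|f-P|\le L2^{-k\gamma}.$$

**Arbitrary meshes.** A mesh is a finite family of disjoint open simplices that fills $\Omega$ up to a null set. Their sizes, shapes and orientations are unrestricted. The class $\mathcal M_p(\gamma,L)$ consists of the functions with $\|f\|_p\le L$ such that, for every $N\ge d!$, some piecewise polynomial $g$ on a mesh of at most $N$ simplices satisfies
$$\|f-g\|_p\le LN^{-\gamma}.$$

**Remark 1.** We have $\Sigma_{\rm loc}(\gamma,L)\subset\mathcal W(\gamma,d2^{d\gamma}L)$. To see this, take a box with sides $2^{-k_i}$, where $k_i\ge(k-d)_+\gamma/\beta_i(x)$ and $\sum_ik_i=k$.

### 1.3 Result

Put
$$\overline\kappa=\lfloor d/2\rfloor-1,\qquad \underline\kappa=\lfloor (d-1)/2\rfloor-1 .$$

**Theorem 1.** *There is an estimator $\hat f_\varepsilon$, depending only on $\varepsilon$ and $d$, such that for all $b\ge0$, $\gamma>0$ and $L>0$,*
$$\limsup_{\varepsilon\to0}\ \eta_\varepsilon(\gamma,\Pi)^{-1}\,\mathcal R_\varepsilon(\hat f_\varepsilon,\mathcal F)<\infty \tag{U.B.}$$
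*in each of the following cases:*

- *$\mathcal F=\mathcal M_p(\gamma,L)$ with $2<p\le\infty$, and $\Pi=1$;*
- *$\mathcal F=\mathcal W(\gamma,L)$ and $\Pi=(\ln1/\varepsilon)^\theta$, for any $\theta\ge0$ such that $\theta>\overline\kappa-1/(2\gamma)$.*

*Conversely, with the infimum taken over all estimators,*
$$\liminf_{\varepsilon\to0}\ \inf_{\tilde f}\ \eta_\varepsilon(\gamma,\Pi)^{-1}\,\mathcal R_\varepsilon(\tilde f,\mathcal F)>0 \tag{L.B.}$$
*for both classes with $\Pi=1$. If $\underline\kappa>1/(2\gamma)$, then (L.B.) also holds for $\mathcal W(\gamma,L)$ with*
$$\Pi=\Big(\frac{\ln1/\varepsilon}{\ln\ln1/\varepsilon}\Big)^{\underline\kappa-1/(2\gamma)} .$$

Thus an unknown mesh is always free. For local windows the price is as follows.

| Dimension | Smoothness | Price on $\mathcal W(\gamma,L)$ |
|---|---|---|
| $d=2,3$ | every $\gamma$ | $1$ |
| $d\ge5$ odd | $\gamma<1/(d-3)$ | $1$ |
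| $d\ge5$ odd | $\gamma\ge1/(d-3)$ | $(\ln1/\varepsilon)^{(d-3-1/\gamma)/2+o(1)}$ |
| $d\ge4$ even | $\gamma<1/(d-2)$ | $1$ |

By Remark 1, an arbitrary Hölder field is free when $d\le3$. It is also free in every dimension when all $\beta_i(x)\le1$, since then $\gamma\le1/d$.

The upper bounds come from entropy estimates. Let $H_q(\mathcal F,\delta)$ be the logarithm of the least number of $L_q$ balls of radius $\delta$ that cover $\mathcal F$.

**Theorem 2.** *Let $1\le q<\infty$. The constants $C$ below do not depend on $N$, $L$ or $\delta$.*

*(i) Let $\mathcal P_N$ be the set of piecewise polynomials bounded by $1$, on all meshes of at most $N$ simplices. For $\delta\le1/2$,*
$$H_q(\mathcal P_N,\delta)\le CN\ln(1/\delta).$$

*(ii) If $p>q$ and $\delta\le L/2$, then $H_q(\mathcal M_p(\gamma,L),\delta)\le C(L/\delta)^{1/\gamma}$.*

*(iii) If $\theta\ge0$, $\theta>\overline\kappa-1/(q\gamma)$ and $\delta\le L/2$, then*
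$$H_q(\mathcal W(\gamma,L),\delta)\le C(L/\delta)^{1/\gamma}\ln^\theta(L/\delta).$$

The bound in (i) has the same order as the bound for one fixed mesh.

**Remark 2 (earlier work).** Goldenshluger and Lepski [8] also treat the union of [13] at a point. Serdyukova [15] shows, in regression, that an unknown orientation costs at least a full logarithm at a point. For integrated losses, adaptation to anisotropy without a price is known [1, 2, 14]. In the smoothness classes of these papers, $\beta$ is the same everywhere. The closest setting to ours is that of Jeong and Ročková [11]. There $\beta$ is constant on each box of a partition, with a common effective smoothness, and the rates are optimal up to logarithms.

The usual way to avoid a logarithm is to organize the partitions in a tree, since there are only $e^{O(N)}$ trees with $N$ leaves [1, 3, 6, 7]. Arbitrary meshes have no such structure. Even a partition of a three-dimensional box into $N$ boxes may need of order $N^{4/3}$ cells in any recursive refinement [10]. Listing the vertices of a mesh costs of order $N\ln N$ bits. To our knowledge, neither the removal of this logarithm nor the threshold for local windows was known.

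**Remark 3.** Theorem 1 cannot be obtained by integrating a pointwise minimax bound. For $d\ge3$, the minimax risk on $\mathcal W(\gamma,L)$ at any given point is at least $c\,\varepsilon^{4\gamma/(4\gamma+3)}$, which is slower by a power of $\varepsilon$ (Section 4.3).

**Remark 4 (limits).** The condition $p>2$ is necessary. The class $\mathcal M_2(\gamma,L)$ contains $cL|R|^{-1/2}\mathbf 1_R$ for all cubes $R$, hence an infinite orthogonal family of fixed norm. We leave three questions open:

- the price for even $d\ge4$ and $\gamma\ge1/(d-2)$;
- whether the price is bounded at the threshold in odd dimension;
- whether the logarithmic lower bound holds on the smaller class $\Sigma_{\rm loc}$.

## 2 Procedure

### 2.1 Collection of nets

Let $G_\varepsilon=\{\varepsilon,2\varepsilon,\dots\}\cap(0,1/\varepsilon]$. Consider all the classes $\mathcal W(\gamma,L)$ and $\mathcal M_p(\gamma,L)$ with $b\le1/\varepsilon$, with $\gamma,L,p\in G_\varepsilon$ and with $p>2$. For each of them and each $\delta\in G_\varepsilon$, fix a smallest $\delta$-net in $L_2$. These nets are finite by Theorem 2. Their number $n_\varepsilon$ satisfies $\ln n_\varepsilon=O(\ln1/\varepsilon)$.

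### 2.2 Definition of our procedure

Let $\mathcal G$ be the union of the nets. For $g\in\mathcal G$, let $\Lambda(g)$ be $\ln n_\varepsilon$ plus the logarithm of the size of the smallest of these nets that contains $g$. Then $\sum_ge^{-\Lambda(g)}\le1$. We use penalized least squares, as in [2]:
$$\hat f_\varepsilon=\operatorname*{argmin}_{g\in\mathcal G}\Big\{\|g\|_2^2-2\int g\,dX_\varepsilon+8\varepsilon^2\Lambda(g)\Big\}.$$

## 3 Proof of (U.B.)

### 3.1 Method

We describe $f$ by successive approximations, and each step halves the error outside a small set. The difficulty is to describe the windows of one step without paying for their shapes.

Windows of equal volume and very different shapes are almost orthogonal. This drives the lower bound in [13], but here it helps us. A window that is covered many times by windows of other shapes must cross a very large number of them. Revealing one correct window therefore eliminates many wrong candidates. We organize this elimination by the container method of Kleitman and Winston [12], combined with a vote. This settles the case of meshes. Local windows need a second elimination, which produces the exponent $\overline\kappa$.

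The *density* of $E$ in $R$ is $|E\cap R|/|R|$. We use two standard facts. First, for real $s>0$, a set of at most $M$ elements has at most
$$(e+eM/s)^s \tag{1}$$
subsets of size at most $s$. Second, the Remez inequality of [4] states that for a convex body $R$, a set $E\subset R$ of positive measure and a polynomial $P$,
$$\sup_R|P|\le(4d|R|/|E|)^b\sup_E|P| . \tag{2}$$

### 3.2 Three geometric lemmas

These lemmas are proved in the appendices.

**Lemma 1.** *Let $N\ge1$ and $0<\tau\le1/2$. There is a finite family $\mathcal S$ of open simplices in $\Omega$ with two properties.*

*(i) Every open simplex $S\subset\Omega$ with $\tau/N\le|S|\le1/N$ contains some $S'\in\mathcal S$ with $|S\setminus S'|\le\tau|S|$.*

*(ii) For $S\in\mathcal S$ and $T\ge1$, at most $(T/\tau)^{C(d)}$ members $S'$ of $\mathcal S$ satisfy $|S\cap S'|\ge1/(NT)$.*

**Lemma 2.** *Let $R$ be a convex body, $h$ a function, $\delta>0$, $K\ge2$ and $0<\xi\le1$. Consider the polynomials $P$ for which $\{|P-h|\le K\delta\}$ has density at least $\xi$ in $R$. They have a $\delta$-net of at most $(K/\xi)^{C(d,b)}$ polynomials, for the supremum norm on $R$.*

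**Lemma 3.** *Let $k\ge0$ and $\lambda>0$.*

*(i) Let $E\subset[0,1)^n$ be a Borel set. Consider the points of $E$ that lie in a dyadic box with sides at least $2^{-k}$ in which $E$ has density at most $\lambda$. They have measure at most*
$$\min\{n\lambda^{1/n},\,(k+1)^{n-1}\lambda\}.$$

*(ii) Let $E\subset\Omega$ be a Borel set. Consider the pairs of intersecting dyadic boxes $R,R'$ of volume $2^{-k}$ such that $E$ has density at most $\lambda$ in each box and at least $3/4$ in $R\cap R'$. The union of the sets $R\cap R'$ has measure at most*
$$C(d)\min\{\lambda^{1/(\overline\kappa+1)},\,(k+1)^{\overline\kappa}\lambda\}.$$

The first bound in (i) is a dyadic form of the Solyanik estimate of Hagelstein and Parissis [9].

### 3.3 Elimination and vote

Fix $\delta>0$. A *patch* is a pair $(R,P)$ formed by a box or simplex $R\subset\Omega$ and a polynomial $P$. Two patches *conflict* if $|P-P'|>4\delta$ somewhere on $R\cap R'$.

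**Lemma 4.** *Let $N\ge1$, $A\ge2$ and $a\ge1$. Let $\mathcal V$ be a finite family of patches such that, for every $(R,P)\in\mathcal V$ and $T\ge1$,*
$$\#\{(R',P')\in\mathcal V:\ |R\cap R'|\ge1/(NT)\}\le(AT)^a. \tag{3}$$
*There is a list of at most $e^{C(a)N}$ triples $(B,h,\mathcal C)$, where $B\subset\Omega$, $h$ is a function on $\Omega\setminus B$, and $\mathcal C\subset\mathcal V$ has at most $A^{C(a)}N$ members, with the following property.*

*For every conflict-free $\mathcal T\subset\mathcal V$ with $\#\mathcal T\le AN$, there are a triple in the list and a set $Z$ with $|Z|\le3/A$ such that, whenever $(R,P)\in\mathcal T$ and $x\in R\setminus Z$,*

- *if $x\notin B$, then $|h(x)-P(x)|\le4\delta$;*
- *if $x\in B$, then $(R,P)\in\mathcal C$.*

The size of $\mathcal V$ does not enter these bounds.

*Proof.* For $i\ge1$ put
$$T_i=4^iA^6,\qquad \nu_i=4(AT_i)^a,\qquad \Delta_i=\nu_i\sqrt{T_i}.$$
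Start with $B=\Omega$ and $\mathcal C=\mathcal V$, and choose $i_0\ge1$ with $\nu_{i_0+1}\ge\#\mathcal V$. We run stages $i=i_0,\dots,1$. At the start of stage $i$, each point of $B$ lies in at most $\nu_{i+1}$ patches of $\mathcal C$. A stage has three operations.

1. **Prune.** Remove from $\mathcal C$ the patches with $|R\cap B|<1/(A^2N)$. Integration over $B$ shows that now $\#\mathcal C\le A^2N\nu_{i+1}$.
2. **Reveal.** While some member of $\mathcal T\cap\mathcal C$ conflicts with at least $\Delta_i$ members of $\mathcal C$, record it and remove all patches that conflict with it.
3. **Vote.** At each $x\in B$ that lies in more than $\nu_i$ patches of $\mathcal C$, let $h(x)$ be the lower median of their values at $x$. Remove these points from $B$.

After stage 1, prune once more. Then $\#\mathcal C\le A^2N\nu_1\le A^{C(a)}N$.

*Number of outcomes.* The outcome is determined by the sets recorded at the successive stages. Stage $i$ records at most
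$$s_i=A^2N\nu_{i+1}/\Delta_i=4^a2^{-i}N/A$$
patches, out of at most $s_i\Delta_i$. By (1), the logarithm of the number of outcomes is at most
$$\sum_is_i\ln(e+e\Delta_i)\le C(a)\frac NA\sum_i2^{-i}(i+\ln A)\le C(a)N.$$

*Errors.* Since $\mathcal T$ is conflict-free, its members can leave $\mathcal C$ only by pruning. When one does, put the current set $R\cap B$ into $Z$. This contributes measure at most $1/A$ in total.

Now let $(R,P)\in\mathcal T\cap\mathcal C$ at the vote of stage $i$. Let $Y$ be the set of points of $R$ decided by this vote at which $|h-P|>4\delta$. By the definition of the median, each point of $Y$ lies in at least $\nu_i/2$ patches of $\mathcal C$ that conflict with $(R,P)$. By (3), at least $\nu_i/4$ of these meet $R$ in measure less than $1/(NT_i)$. Altogether, fewer than $\Delta_i$ patches of $\mathcal C$ conflict with $(R,P)$. Hence
$$\frac{\nu_i}4|Y|\le\frac{\Delta_i}{NT_i},\qquad\text{that is,}\qquad |Y|\le\frac4{2^iA^3N}.$$
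Put all these sets $Y$ into $Z$. Their total measure is at most $4/A^2\le2/A$. Both assertions now hold outside $Z$. ∎

### 3.4 One step of refinement

Let $\delta>0$, $0<\tau\le1/2$ and an integer $N\ge1$ be given. We treat two cases.

**(A)** The class $\mathcal F$ consists of the functions $f$ such that $|\{|f-g|>\delta\}|\le\tau$ for some piecewise polynomial $g$ on a mesh of at most $N$ simplices. Put $Q=1$ and $C_0=6$.

**(B)** Here $N=2^k$. The class $\mathcal F$ consists of the functions $f$ such that every point lies in a dyadic box of volume $1/N$ on which $f$ is uniformly within $\delta$ of a polynomial. Fix an integer $\ell\ge1$ and put
$$Q=\tau^{-1/\ell}\min\{1/\tau,\,k+1\}^{\overline\kappa},\qquad C_0=2+8(16d)^{b\ell}.$$

**Proposition 1.** *In either case, let $h^0$ be a function and let $K\ge1$. There is a set $\mathcal H$ of functions, with $\ln\#\mathcal H\le CNQ\ln(K/\tau)$, such that every $f\in\mathcal F$ has some $h\in\mathcal H$ with*
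$$\big|\{|f-h^0|\le K\delta,\ |f-h|>C_0\delta\}\big|\le C\tau .$$
*The constant $C$ depends only on $d$, $b$ and $\ell$.*

*Proof.* **Step 1: windows.** In case (A), cut each simplex $S$ of the mesh into $\lceil N|S|\rceil$ simplices of equal volume by dividing an edge. This gives at most $2N$ simplices of volume at most $1/N$. Discard those of volume less than $\tau/N$. Replace each of the others by a member of the family $\mathcal S$ of Lemma 1 contained in it, and keep its polynomial. The resulting patches are disjoint.

In case (B), let $\mathcal S$ be the family of all dyadic boxes of volume $1/N$. Among those on which $f$ is within $\delta$ of a polynomial, choose boxes one at a time, as long as one of them has an uncovered fraction greater than $(\tau/d)^d$. At most $N(d/\tau)^d$ boxes are chosen. By Lemma 3(i), the set left uncovered has measure at most $\tau$.

If two boxes of $\mathcal S$ meet in measure at least $1/(NT)$, their corresponding sides have ratio at most $T$. For a given box, this leaves at most $(1+2\log_2T)^d$ shapes for the other box, and at most $T$ boxes of each shape. So Lemma 1(ii) holds for this family too.

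In both cases we have patches with windows in $\mathcal S$ and total volume at most $(d/\tau)^d$. Outside a set of measure $4\tau$, each $x$ lies in one of them with $|f(x)-P(x)|\le\delta$.

**Step 2: polynomials.** Put $\xi=\tau(\tau/d)^d$. For each $R\in\mathcal S$, take the net of Lemma 2 for $h^0$, $K+1$ and $\xi$. Let $\mathcal V$ be the resulting family of patches. It does not depend on $f$. It satisfies (3) with $a=a(d)$ and $A=(K/\tau)^{C}$, and we may take $A\ge(d/\tau)^d$.

Discard the patches of Step 1 in which $\{|P-h^0|\le(K+1)\delta\}$ has density less than $\xi$. In each remaining patch, replace $P$ by a nearest element of the net. Call the result $\mathcal T\subset\mathcal V$.

The family $\mathcal T$ is conflict-free. In case (A) its windows are disjoint. In case (B) each polynomial is within $2\delta$ of $f$ on its whole window. Also $\#\mathcal T\le AN$. Outside a set of measure $5\tau$,
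$$|f(x)-h^0(x)|\le K\delta\ \Longrightarrow\ x\in R\text{ and }|f(x)-P(x)|\le2\delta\text{ for some }(R,P)\in\mathcal T. \tag{4}$$

Apply Lemma 4. It leaves $e^{CN}$ possibilities for $(B,h,\mathcal C)$, and $h$ has the required accuracy on $\Omega\setminus B$. It remains to define $h$ on $B$.

**Step 3, case (A).** Specify $\mathcal T\cap\mathcal C$, which has at most $2N$ members. By (1) there are at most $e^{CN\ln A}$ possibilities. At $x\in B$, let $h(x)$ be the value of the member of $\mathcal T\cap\mathcal C$ that contains $x$, and $0$ if there is none. Lemma 4 and (4) give the claim.

**Step 3, case (B).** Now $\mathcal T\cap\mathcal C$ may be too large to specify, so we only remove the disagreements within $\mathcal C$. For $1\le i\le\ell+1$ put $t_i=8(16d)^{b(i-1)}\delta$. Let $E_i$ be the set of points that lie in two patches of the current family $\mathcal C$ whose values there differ by more than $t_i$. These sets shrink as patches are removed. Put
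$$\lambda_i=c\,\tau^{i/\ell}\min\{1/\tau,\,k+1\}^{-\overline\kappa},$$
where $c=c(d)>0$ is small.

Fix an order on $\mathcal V$ and run rounds $i=1,\dots,\ell$. In round $i$, as long as $E_i$ has density greater than $\lambda_i$ in some patch of $\mathcal C$, take the first such patch.

- If it is not in $\mathcal T$, remove it.
- If it is in $\mathcal T$, record it and remove all patches that conflict with it.

No member of $\mathcal T$ is removed. Once a patch is recorded, any two remaining values at a point of its window differ by at most $8\delta$. That window is then disjoint from $E_i$, so $|E_i|$ has dropped by more than $\lambda_i/N$. In particular the round ends.

Consider the end of round $i$. Let $x\in E_{i+1}$, and let $(R,P)$ and $(R',P')$ be two patches that witness this. By (2), the set $\{|P-P'|\le t_i\}$ has density less than $1/4$ in $R\cap R'$. Thus $E_i$ has density at least $3/4$ in $R\cap R'$, and at most $\lambda_i$ in both $R$ and $R'$. Lemma 3(ii) and the choice of $\lambda_i$ give
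$$|E_{i+1}|\le\tau^{i/\ell}.$$

Round $i$ therefore starts with $|E_i|\le\tau^{(i-1)/\ell}$, and it records at most $N\tau^{(i-1)/\ell}/\lambda_i=NQ/c$ patches. The set of recorded patches determines the whole run, because a patch that is examined belongs to $\mathcal T$ exactly when it is recorded. By (1) there are at most $e^{CNQ\ln A}$ runs.

Finally, at $x\in B$, let $h(x)$ be the value of the first remaining patch that contains $x$, and $0$ if there is none. Outside $Z\cup E_{\ell+1}$, this value is within $t_{\ell+1}$ of the value of the patch in (4). Since $|E_{\ell+1}|\le\tau$ and $2\delta+t_{\ell+1}=C_0\delta$, the claim follows. ∎

### 3.5 Proof

**Proof of Theorem 2.** It suffices to construct nets of radius $C\delta$. For (i), apply case (A) with $h^0=0$, $K=1/\delta$ and $\tau=\delta^q$, and truncate $h$ to $[-1,1]$.

For (ii) and (iii) we refine scale by scale. The coarse scales are described with more care, as in the proof of Carl's inequality [5]. Let $r>q$, and put
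$$\delta_j=2^j\delta,\qquad \tau_j=2^{-r(j+1)},\qquad j\ge0 .$$

For (ii) we may assume $p<\infty$, and we take $r<p$. The numbers $u_j=\delta_j\tau_j^{1/p}$ grow geometrically. Let $j^*$ be the first index with $u_j\ge L$. For $j<j^*$, Markov's inequality puts $f$ in case (A) with parameters $\delta_j$, $\tau_j$ and
$$N_j=\lceil d!\,(L/u_j)^{1/\gamma}\rceil .$$

For (iii) we may assume $\theta\le\overline\kappa$. Choose $r$ and $\ell$ so that
$$r(\overline\kappa-\theta+1/\ell)<1/\gamma. \tag{5}$$
Let $j^*$ be the first index with $\delta_j\ge L$. For $j<j^*$, let $k_j$ be the least integer with $L2^{-k_j\gamma}\le\delta_j$. Then $f$ is in case (B) with parameters $\delta_j$, $\tau_j$ and $N_j=2^{k_j}\le2(L/\delta_j)^{1/\gamma}$.

In both cases $|\{|f|>\delta_j\}|\le\tau_j$ for $j\ge j^*$, and we set $h_j=0$ for these $j$. For $j=j^*-1,\dots,0$, apply Proposition 1 with $h^0=h_{j+1}$ and $K=2C_0$. Obtain $h_j$ by truncating the resulting function to
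$$[\,h_{j+1}-C_0\delta_{j+1},\ h_{j+1}+C_0\delta_{j+1}\,].$$
Where $f$ lies in this interval, truncation does not increase the error. By induction,
$$|\{|f-h_j|>C_0\delta_j\}|\le C\sum_{i\ge j}\tau_i\le C\tau_j .$$
Also $|h_0-h_j|\le2C_0\delta_j$. Hence $|\{|f-h_0|>3C_0\delta_j\}|\le C2^{-rj}$ for all $j$. Since $r>q$, this gives $\|f-h_0\|_q\le C\delta$.

It remains to count the possible functions $h_0$. In (ii) the logarithm of their number is at most
$$C\sum_{j<j^*}(j+1)N_j\le C(L/\delta)^{1/\gamma}\sum_{j\ge0}(j+1)2^{-j(1-r/p)/\gamma}.$$
In (iii), use $\min\{1/\tau_j,k_j+1\}^{\overline\kappa}\le\tau_j^{-(\overline\kappa-\theta)}(k_0+1)^\theta$. The logarithm is then at most
$$C(L/\delta)^{1/\gamma}\ln^\theta(L/\delta)\sum_{j\ge0}(j+1)2^{\,j[r(\overline\kappa-\theta+1/\ell)-1/\gamma]}.$$
Both series converge, the second by (5). The same choices of $r$ and $\ell$ give one constant for all smoothness indices in $[\gamma/2,\gamma]$. ∎

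**Proof of (U.B.).** Fix $g\in\mathcal G$ and put
$$\zeta=\max_{g'\in\mathcal G}\Big\{2\varepsilon\int(g'-g)\,dW-\tfrac14\|g'-g\|_2^2-8\varepsilon^2\Lambda(g')\Big\}.$$
Then $\mathbf Ee^{\zeta/(8\varepsilon^2)}\le\sum_{g'}e^{-\Lambda(g')}\le1$, so $\mathbf E\zeta\le0$. By the definition of $\hat f_\varepsilon$,
$$\|\hat f_\varepsilon-f\|_2^2\le\|g-f\|_2^2+8\varepsilon^2\Lambda(g)+\tfrac14\|\hat f_\varepsilon-g\|_2^2+\zeta .$$
It follows that
$$\mathbf E_f\|\hat f_\varepsilon-f\|_2^2\le3\|g-f\|_2^2+16\varepsilon^2\Lambda(g). \tag{6}$$

Write $\eta=\eta_\varepsilon(\gamma,\Pi)$. For small $\varepsilon$, choose in $G_\varepsilon$ numbers $\gamma'\in[\gamma-\varepsilon,\gamma]$, $L'\in[L,2L]$ and $\delta\in[\eta,2\eta]$. For meshes, also choose $p'\in[p_0,p]$, where $p_0\in(2,p)$ is fixed, and note that $\mathcal M_{p'}\subset\mathcal M_{p_0}$.

The class with these parameters contains $\mathcal F$, and $\delta^{-1/\gamma'}\le C\eta^{-1/\gamma}$. By Theorem 2, each $f\in\mathcal F$ has some $g\in\mathcal G$ with $\|g-f\|_2\le2\eta$ and $\Lambda(g)\le C\Pi\eta^{-1/\gamma}$. Since $\varepsilon^2\Pi\eta^{-1/\gamma}=\eta^2$, inequality (6) gives (U.B.). ∎

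## 4 Proof of (L.B.)

### 4.1 Method

Suppose that $\mathcal F$ contains all the functions that equal a fixed function outside a set $U$ and take arbitrary values $\pm\mu$ on boxes of volume $u$ that partition $U$. Assouad's argument [16] gives
$$\mu^2u\le\varepsilon^2\quad\Longrightarrow\quad\inf_{\tilde f}\mathcal R_\varepsilon(\tilde f,\mathcal F)^2\ge c\mu^2|U| . \tag{7}$$

To obtain a logarithm, we construct many more than $1/v$ free boxes while keeping windows of volume $v$. Each free box is the intersection of two windows. The rest of the first window has value $+\mu$, and the rest of the second has value $-\mu$. Whichever sign the box takes, one of its two windows is valid.

### 4.2 Notations

Let $d\ge3$ and $n=\underline\kappa+1$, so that $2n+1\le d$. We use the coordinates $x_1,\dots,x_{2n}$ and $z=x_{2n+1}$, and ignore any other.

Let $m=2^s$ with $s\ge1$. Group the binary digits of each $x_i$ into blocks of length $s$. Let $\rho_i\in\{1,\dots,m\}$ be the index of the first block made of zeros. Put $\rho_i=m+1$ if there is no such block among the first $m$. Define
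$$\Phi(x)=\sum_{i\le n}\rho_i-\sum_{i>n}\rho_i,\qquad U=\{\Phi=0\text{ and }\rho_i\le m\text{ for all }i\}.$$

Each vector $\rho\in\{1,\dots,m\}^{2n}$ occurs on a set of measure at least $(em)^{-2n}$. By the Cauchy–Schwarz inequality, at least $m^{2n}/(nm)$ of these vectors have $\Phi=0$. Therefore
$$|U|\ge c/m . \tag{8}$$

The set $U$ is a disjoint union of columns $V\times[0,1)$. Here $V$ is a dyadic box of $[0,1)^{2n}$ on which $\rho$ is constant, and its $i$-th side has length $m^{-\rho_i}$. Let $k\ge2nms$ be an integer, and put
$$v=2^{-k},\qquad u=vm^{-n},\qquad \mu=Lv^\gamma .$$
Cut each column along $z$ into dyadic boxes $V\times J$ of volume $u$. On these boxes, let $f$ take arbitrary values $\pm\mu$. Outside $U$, let $f=\mu\operatorname{sign}\Phi$.

**Lemma 5.** *All these functions belong to $\mathcal W(\gamma,L)$.*

*Proof.* It suffices to find, for each point, a dyadic box of volume at least $v$ that contains it and on which $f$ is constant. Smaller volumes are then handled by subdivision, and larger volumes by $P=0$.

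For a point outside $U$, fix the first $ms$ digits of each $x_i$ and leave $z$ free. This box has volume $2^{-2nms}\ge v$.

Now take a point of a free box $V\times J$ with value $+\mu$. Let $V^+$ be obtained from $V$ by replacing each of its first $n$ sides by the dyadic interval $m$ times longer that contains it. On $V^+\setminus V$, none of $\rho_1,\dots,\rho_n$ is smaller than on $V$, at least one is larger, and the other $\rho_i$ are unchanged. So $\Phi>0$ there. Hence $f=\mu$ on $V^+\times J$, which has volume $m^nu=v$. If the value is $-\mu$, enlarge the last $n$ sides instead. ∎

### 4.3 Proof

**A) The price $\Pi=1$.** Partition $\Omega$ into $2^k$ dyadic boxes of volume $u=2^{-k}$, and give them arbitrary values $\pm\mu$ with $\mu=L(d!\,2^k)^{-\gamma}$. A box splits into $d!$ simplices, so these functions belong to both $\mathcal M_p(\gamma,L)$ and $\mathcal W(\gamma,L)$. Take the least $k$ with $\mu^2u\le\varepsilon^2$. Then $\mu\asymp\eta_\varepsilon(\gamma,1)$, and (7) applies with $U=\Omega$.

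**B) The logarithmic price.** In Section 4.2, let $m$ be the largest power of two such that
$$2nm\log_2m\le\frac{\log_2(1/\varepsilon)}{2\gamma+1}.$$
Then $m\asymp\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. Let $k$ be the least integer with $L^2v^{2\gamma+1}\le\varepsilon^2m^n$, which is the condition $\mu^2u\le\varepsilon^2$. Since $k\sim2\log_2(1/\varepsilon)/(2\gamma+1)$, we have $k\ge2nms$ for small $\varepsilon$. Lemma 5, (7) and (8) give
$$\inf_{\tilde f}\mathcal R_\varepsilon\big(\tilde f,\mathcal W(\gamma,L)\big)^2\ge\frac cm(\varepsilon^2m^n)^{2\gamma/(2\gamma+1)}=c\,\eta_\varepsilon\big(\gamma,m^{\underline\kappa-1/(2\gamma)}\big)^2 .$$
This completes the proof of Theorem 1. ∎

**C) Proof of Remark 3.** Let $t\in\Omega$. For $i=1,2,3$, let $J_i\ni t_i$ be the dyadic interval of length $w$, and put $\mu=Lw^{2\gamma}$. Let $f_+$ equal $\mu$ where $x_2\in J_2$, equal $-\mu$ where $x_1\in J_1$ and $x_2\notin J_2$, and vanish elsewhere. Let $f_-$ differ from $f_+$ only on $J_1\times J_2\times J_3$, where it equals $-\mu$.

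For either function, each point lies in a dyadic box of volume $w^2$ on which the function is constant. Outside the column over $J_1\times J_2$, this box has full length in the third direction. Inside the column, it has full length in the first or the second direction, according to the sign. Hence $f_\pm\in\mathcal W(\gamma,L)$.

Choose the largest dyadic $w$ with $\|f_+-f_-\|_2=2\mu w^{3/2}\le\varepsilon$. The two-point bound shows that the minimax risk at $t$ is at least $c\mu\asymp\varepsilon^{4\gamma/(4\gamma+3)}$. ∎

## A Proof of Lemma 1

Let $\xi=\tau/(2d)$, and let $S^-$ be the simplex $S$ shrunk by the factor $1-\xi$ about its centroid. Call $S$ and $S'$ *close* if $S^-\subset S'$ and $(S')^-\subset S$. This relation is invariant under affine maps.

Suppose that $S$ and $S'$ each contain a ball of radius $\varrho$, and that their vertices can be matched within distance $s=\xi\varrho/(d+1)$. Then they are close. Indeed, the centroid of $S$ is at distance at least $2\varrho/(d+1)$ from each facet. With $\mathbb B$ the closed unit ball, this gives
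$$S^-+s\mathbb B\subset S\subset S'+s\mathbb B .$$
Comparing support functions yields $S^-\subset S'$. The other inclusion is symmetric.

By John's theorem, a convex set of bounded diameter and volume $w$ contains a ball of radius $cw$. So any family of simplices in $\Omega$ with volumes in $[\tau/N,1/N]$, no two of which are close, has bounded size. Take a maximal such family $\mathcal S_0$ and put $\mathcal S=\{S^-:S\in\mathcal S_0\}$.

A simplex $S$ as in (i) is close to some $S_1\in\mathcal S_0$. Then $S_1^-\subset S$ and $|S_1^-|\ge(1-\xi)^{2d}|S|\ge(1-\tau)|S|$. This proves (i).

For (ii), fix $S_0\in\mathcal S_0$. It suffices to count the $S\in\mathcal S_0$ with $|S\cap S_0|\ge1/(NT)$. Map $S_0$ affinely onto a regular simplex of volume one. After this map, $|S\cap S_0|\ge1/T$ and $|S|\le T$. So $S\cap S_0$ contains a ball of radius $\varrho=c/T$.

The convex hull of this ball and any vertex of $S$ lies in the closure of $S$. The vertex is therefore within $CT\varrho^{1-d}\le CT^d$ of $S_0$. By the criterion above and the pigeonhole principle, there are at most $(CT^{d+1}/\tau)^{d(d+1)}$ such simplices. ∎

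## B Proof of Lemma 2

Normalize the measure so that $|R|=1$, and write $E_P=\{x\in R:|P-h|\le K\delta\}$. Consider $n$ admissible polynomials whose sets $E_P$ have pairwise intersections of measure less than $\xi^2/2$. Put $\sigma=\sum|E_P|\ge n\xi$. Then
$$\sigma^2\le\int_R\Big(\sum\mathbf 1_{E_P}\Big)^2\le\sigma+n^2\xi^2/2\le\sigma+\sigma^2/2,$$
so $n\le2/\xi$.

Take a maximal such family. Every admissible $P$ has $|E_P\cap E_{P'}|\ge\xi^2/2$ for some member $P'$. By (2),
$$\sup_R|P-P'|\le2K\delta(8d/\xi^2)^b .$$
The admissible polynomials thus lie in at most $2/\xi$ balls of this radius, in a space of dimension $\binom{d+b}b$. The volume bound for covering numbers finishes the proof. ∎

## C Proof of Lemma 3

**(i)** All dyadic segments below have length at least $2^{-k}$. Put $\vartheta=\lambda^{1/n}$ and $F_0=E$. Let $F_i$ be the set of $x\in F_{i-1}$ such that $F_{i-1}$ has linear density greater than $\vartheta$ in every dyadic segment through $x$ in direction $i$.

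On each line, the maximal segments of density at most $\vartheta$ are disjoint. Hence $|F_{i-1}\setminus F_i|\le\vartheta$, and $|E\setminus F_n|\le n\vartheta$.

Let $x\in F_i$ lie in a dyadic box $R$ with sides at least $2^{-k}$. By induction and Fubini's theorem, $E$ has density greater than $\vartheta^i$ in the slice of $R$ through $x$ in the first $i$ directions. For $i=n$ this shows that no point of $F_n$ is counted, which gives the first bound.

For the second bound, fix the first $n-1$ side lengths. There are $(k+1)^{n-1}$ choices. For each choice, any two boxes are nested or disjoint. The maximal boxes of density at most $\lambda$ therefore contain a part of $E$ of measure at most $\lambda$.

**(ii)** Put $n=\lfloor d/2\rfloor=\overline\kappa+1$. For a set $I$ of $n$ directions, apply (i), with $2\lambda$ in place of $\lambda$, to every slice of $E$ parallel to these directions. Let $G$ be the union, over all slices and all $I$, of the sets of points counted there. By Fubini's theorem,
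$$|G|\le C\min\{\lambda^{1/n},(k+1)^{n-1}\lambda\}.$$

Take one of the pairs $R,R'$. The directions in which $R$ is strictly longer than $R'$ and those in which $R'$ is strictly longer than $R$ form disjoint sets. One of these sets has at most $n$ elements. Say it is the first, and extend it to a set $I$ of $n$ directions. Then $R\cap R'$ has the same sides as $R$ in all directions outside $I$.

By Markov's inequality, $E$ has density at most $2\lambda$ in at least half of the $I$-slices of $R$. These slices contain at least half of $R\cap R'$. Since $E$ fills at least three quarters of $R\cap R'$, the set $G$ has density at least $1/4$ in $R\cap R'$.

The union of the sets $R\cap R'$ therefore lies in $\{M\mathbf 1_G\ge1/4\}$, where $M$ is the maximal operator over dyadic boxes. Doob's inequality in each variable gives $\|M\mathbf 1_G\|_2\le2^d|G|^{1/2}$. So the union has measure at most $16\cdot4^d|G|$. ∎
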